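# Beyond $n^{-1/4}$: Exact Null Distribution and Detection Threshold of Local-Polynomial Debiased Tests for Conditional Independence on Mixed-Type Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Gan and Ghosal recently proposed a debiased nearest-neighbor kernel statistic for testing conditional independence on mixed-type data. They state a nondegenerate Gaussian null limit at scale $\sqrt n$ and a detection threshold $n^{-1/4}$. We show that this limit is degenerate, and we find the true one. With $k$ neighbors and $D$ continuous covariates, the asymptotic variance of the $\sqrt n$-scaled statistic is $\tau_{\rm int}^2/k+\tau_{\rm bd}^2(k/n)^{1/D}$, with explicit positive constants. We obtain the exact local power. The threshold is always $o(n^{-1/4})$, and its best value is $n^{-(D+2)/(4D+4)}$. We then construct a symmetric statistic that has no boundary term and has threshold $(nk)^{-1/4}$. Its Gaussian null approximation holds in relative error far into the tail, for every covariate law on a bounded set and for polynomially many strata. With $L$ strata and smoothness $s>D/4$, it attains the minimax separation rate, which we show to be $(L/n^2)^{2s/(4s+D)}$.

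***Keywords:*** Conditional independence, Nearest neighbors, Boundary effect, Moderate deviations, Minimax testing

## 1 Introduction

Given $n$ independent copies of $(X,Y,Z)$, we wish to test $H_0:Y\perp\!\!\!\perp X\mid Z$. In causal discovery and variable selection, the variables often have both discrete and continuous components, and many such tests are run together. No test is both valid and powerful without assumptions (Shah and Peters, 2020). We therefore assume that the law of $Y$ depends smoothly on the continuous covariates.

### 1.1 Background and Existing Approaches

**Discrete data.** Exact stratification is available here. Canonne et al. (2018) study how the sample complexity grows with the number of strata.

**Continuous data.** Nearest-neighbor measures of conditional dependence were introduced by Azadkia and Chatterjee (2021) and extended to kernels by Huang, Deb and Sen (2022). With one neighbor, Shi, Drton and Han (2024) show a loss of local power, and Gao, Han and Li (2026) prove a $\sqrt n$ central limit theorem. For *unconditional* independence of two scalars, Lin and Han (2023) show that many neighbors improve power. In that setting Azadkia and Dette (2026) find the threshold $(h/n)^{1/4}$ for a kernel estimator with bandwidth $h$, the closest precedent for our boundary term.

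Minimax theory is developed by Neykov, Balakrishnan and Wasserman (2021) and Kim et al. (2022). Lundborg et al. (2024) attain the rate $n^{-4s/(4s+D)}$ for scalar conditional means, under conditions on the covariate density. Some tests of a different kind detect a fixed direction at rate $n^{-1/2}$ (Cai, Li and Zhang, 2022; Song and Yuan, 2026). That rate cannot hold uniformly over a smoothness class.

**Mixed discrete-continuous data.** The MixCIT test of Gao, Gan and Ghosal (2026), cited below as GGG, combines exact matching, $k\to\infty$ neighbors and local polynomials. Their Theorem 2 states that $\sqrt n\Delta_n^{(p)}\Rightarrow N(0,\tau_p^2)$ with $\tau_p^2>0$. Their Theorem 4 deduces the threshold $n^{-1/4}$. They leave open both minimax optimality and the case of many strata.

### 1.2 Our Approach and Contributions

The statistic is a quadratic form in the kernel features of $Y$. Local polynomials control the *row* sums of its weight matrix, and hence its bias. Its linear fluctuation is governed by the *column* sums. These tend to zero except in a thin layer along the boundary of the support.

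**Contribution 1: The null distribution of MixCIT.** Theorem 1 shows that $\tau_p^2=0$. It gives the correct scale, the variance constants and a consistent studentization in all three continuous or mixed regimes.

**Contribution 2: Exact local power.** Theorem 2 gives the limiting power function. The threshold improves on $n^{-1/4}$ and has a phase transition at $k\asymp n^{1/(D+1)}$.

**Contribution 3: Tail accuracy for arbitrary designs.** Symmetric weights remove the boundary layer. Theorem 3 gives the resulting test a Cramér-type null approximation and the threshold $(nk)^{-1/4}$, with no covariate density assumed.

**Contribution 4: The minimax rate with many strata.** Theorem 4 shows that this test is rate optimal. The effect of $L$ strata is to replace $n$ by $n/\sqrt L$.

### 1.3 Organization

Section 2 defines the statistics and Section 3 states the results. Section 4 treats computation and Section 5 discusses limitations. All proofs are in the Appendix.

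## 2 Test Statistics for Data of Potentially Mixed Types

### 2.1 Population Target

Write $W=(Z,X)$. The discrete components of $W$ determine its *stratum*. Its continuous components form a vector $U\in\mathbb R^D$, $D\ge1$, and $d$ of them belong to $Z$. The three regimes of GGG are $0<d<D$, $d=D$ and $d=0$.

Let $K$ be a measurable positive definite kernel with $K(y,y)\le1$ and a separable reproducing kernel Hilbert space $\mathcal H$. Put $\phi_i=K(Y_i,\cdot)$ and
$$
\mu_F(w)=\mathbb E[\phi_1\mid W_1=w],\qquad \mu_C(z)=\mathbb E[\phi_1\mid Z_1=z],\qquad \mathcal T(P)=\mathbb E\|\mu_F(W)-\mu_C(Z)\|^2 .
$$
For characteristic $K$, we have $\mathcal T=0$ exactly when $H_0$ holds. Let $\Sigma(w)$ be the covariance operator of $\phi_1$ given $W_1=w$.

Real matrices act on $\mathcal H^n$ in the natural way. The Frobenius and Hilbert–Schmidt norms are $\|\cdot\|_F$ and $\|\cdot\|_{HS}$. Fix $p\ge1$, and let $q(x)$ be the vector of all monomials of degree at most $p$, including the constant.

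### 2.2 The Debiased Nearest-Neighbor Statistic

The fine neighborhood of $i$ consists of the $k$ nearest points $j\ne i$ in the stratum of $W_i$. Let $w^F_{ij}$ be the weights that give the value at $U_i$ of the degree-$p$ least-squares polynomial on this neighborhood. Define $w^C_{ij}$ in the same way from $Z$ alone. If $d=0$, then $w^C$ averages over the rest of the stratum.

With $a=w^F-w^C$, the statistic of GGG (their Section 2.2) is
$$
\Delta_n^{(p)}=\frac1n\sum_{i\ne j}a_{ij}K(Y_i,Y_j).
$$
Put $S=a+a^\top$, $b_j=\sum_ia_{ij}$ and $\hat\mu=w^C\phi$. We studentize with
$$
n\hat\tau_n^2=\sum_jb_j^2\langle\hat\mu_j,\phi_j-\hat\mu_j\rangle^2+\sum_{i<j}S_{ij}^2\langle\phi_i-\hat\mu_i,\phi_j-\hat\mu_j\rangle^2. \tag{1}
$$

### 2.3 The Symmetric Statistic

Let $U\in[0,1]^D$. A *cell of level $j$* is the product of a stratum and a dyadic cube of side $2^{-j}$. For an index set $G$, let $V_G$ have rows $q(U_i)^\top$, $i\in G$, and set
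$$
H_G=V_G(V_G^\top V_G+n^{-2}I)^{-1}V_G^\top,\qquad M_G=I-H_G .
$$
To *trim* $G$, repeatedly delete the index with the largest diagonal entry of $H_G$ and recompute, until no diagonal entry exceeds $1/\log n$. Given integers $J,k\ge1$, proceed as follows.

1. In each cell of level $J$, cut the indices into consecutive batches of size $k$, the last possibly smaller. Trim each batch. What remains of it is a *group*.
2. For $j=J-1,\dots,0$, pool the ungrouped indices in each cell of level $j$ and trim the pool. What remains is again a group.
3. On each group, solve $(M_G\circ M_G)\lambda=\mathbf 1$, where $\circ$ is the entrywise product. Put $A_G=I-M_G\operatorname{diag}(\lambda)M_G$.

Let $A^F$ be block diagonal with blocks $A_G$, and with zero rows at ungrouped indices. Construct $A^C$ likewise from $Z$ alone, with one batch per cell in step 1. Define
$$
\tilde\Delta_n=\frac1n\sum_{i\ne j}(A^F_{ij}-A^C_{ij})K(Y_i,Y_j),\qquad \hat\omega^2=2\sum_{i,j}(A^F_{ij})^2\langle\hat\xi_i,\hat\xi_j\rangle^2 .
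$$
To obtain $\hat\xi$, apply $M_G$ to $\phi$ on each whole level-$J$ cell of $W$, and project each entry onto the ball of radius 2.

The linear system in step 3 goes back to Hartley, Rao and Kiefer (1969); see also Cattaneo, Jansson and Newey (2018) and Chao, Swanson and Woutersen (2023). The trimming adapts the outlier removal of Dunagan and Vempala (2004). Batching is a form of undersmoothing to obtain normality, as in McClean et al. (2024).

## 3 Theoretical Asymptotic Properties

### 3.1 Null Gaussian Limit for the Debiased Statistic

**Assumption 1 (Design).** There are finitely many strata. On each, let $f$ be the density of $U$ multiplied by the stratum probability. Its support $\mathcal S$ is the closure of a bounded Lipschitz domain, and $f$ is Lipschitz and positive on $\mathcal S$. If $d\ge1$, the same holds for $Z$. If $d=D$, each stratum of $W$ has the same support as the corresponding stratum of $Z$, and $\pi(w):=P(X=x\mid Z=z)<1$. If $d<D$, we set $\pi=0$.

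**Assumption 2 (Smoothness).** On each stratum, the functions $w\mapsto\mu_F(w)(y)$ and $z\mapsto\mu_C(z)(y)$ extend to Euclidean space with derivatives of orders $0,\dots,p$ that are bounded and Lipschitz, uniformly in $y$.

**Assumption 3 (Null law).** $H_0$ holds, so that $\Sigma(w)=\Sigma(z)$, and $\Sigma$ is continuous in $\|\cdot\|_{HS}$. The function $\sigma^2(z)=\langle\mu_C(z),\Sigma(z)\mu_C(z)\rangle$ is positive at some boundary point of the support of $W$.

The variance involves three universal functions. In dimension $e\ge1$, let $\mathbb B$ be the unit ball and $v_e$ its volume. Let $\nu$ be Lebesgue measure divided by $v_e$, and let $\varsigma$ be the uniform law on the unit sphere. Put $\mathsf M=\int_{\mathbb B}qq^\top d\nu$ and $\bar{\mathsf M}=\int qq^\top d\varsigma$.

The first function is the equivalent kernel $\ell_e(x)=q(0)^\top\mathsf M^{-1}q(x)\mathbf 1_{\mathbb B}(x)$. It is radial, and we write $\ell^*$ for its value on the sphere. The second is
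$$
\begin{aligned}
\Psi_e(y)=\ell_e(y)&-\int_{\mathbb B}\mathbf 1_{\mathbb B}(y-x)\,q(0)^\top\mathsf M^{-1}\{(qq^\top)(y-x)-\bar{\mathsf M}\}\mathsf M^{-1}q(-x)\,\nu(dx)\\
&-\ell^*\int\mathbf 1_{\mathbb B}(y-x)\,\varsigma(dx).
\end{aligned}
$$
Set $\ell_0=\Psi_0=0$.

For the third, take $x$ in the half-space $\mathbb H=\{x_1\ge0\}\subset\mathbb R^D$. Choose $r(x)$ so that $\nu(B(x,r(x))\cap\mathbb H)=1$, and let $\mathsf M(x)$ be the integral of $(qq^\top)(y-x)\,\nu(dy)$ over this set. Define
$$
w(x,y)=q(0)^\top\mathsf M(x)^{-1}q(y-x)\mathbf 1\{|y-x|\le r(x)\},\qquad \chi(y_1)=\int_{\mathbb H}w(x,y)\,\nu(dx)-1,
$$
with $\chi(\infty)=0$.

For $g\in\{\ell,\Psi\}$, put
$$
\Gamma_g(w)=\int g_D^2\,d\nu+\int g_d^2\,d\nu-2\pi(w)\int g_D(\pi(w)^{1/D}x)\,g_D(x)\,\nu(dx).
$$
With $dS$ denoting surface measure, the variance constants are
$$
\tau_{\rm int}^2=\mathbb E\big[\sigma^2(Z)\Gamma_\Psi(W)+2\|\Sigma(Z)\|_{HS}^2\Gamma_\ell(W)\big],
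$$
$$
\tau_{\rm bd}^2=\sum_{\rm strata}\int_{\partial\mathcal S}\sigma^2f\,(v_Df)^{-1/D}\int_0^\infty\{\chi(t)-\chi(t\pi^{-1/D})\}^2\,dt\,dS .
$$

**Theorem 1 (Null Distribution: Debiased Statistic).** *Let Assumptions 1–3 hold, with $k/\log n\to\infty$ and $k/n\to0$. Then $\tau_{\rm int}^2$ and $\tau_{\rm bd}^2$ are positive and finite. Put*
$$
\tau_n^2=\frac{\tau_{\rm int}^2}{k}+\tau_{\rm bd}^2\Big(\frac kn\Big)^{1/D}.
$$

*(i) If $\sqrt n(k/n)^{(p+1)/D}\to0$, then $\sqrt n\,\Delta_n^{(p)}\to0$ in probability.*

*(ii) If $\sqrt n(k/n)^{(p+1)/D}=o(\tau_n)$, then $\sqrt n\,\Delta_n^{(p)}/\tau_n\Rightarrow N(0,1)$, and $\hat\tau_n/\tau_n\to1$ in probability.*

The condition in (ii) holds for $k$ a small power of $n$ whenever $p+1>D/2$.

**Remark 1 (Comparison with GGG).** Part (i) contradicts Theorem 2 of GGG. For example, take $Z$ binary, $X$ uniform on $[0,1]$ and $Y\sim{\rm Bernoulli}(1/3)$, all independent, with the indicator kernel. This law satisfies their assumptions and ours.

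For discrete $Z$, their variance is proportional to $\mathcal I^{(p)}-1$, where Fubini's theorem gives $\mathcal I^{(p)}=v_D^{-1}(\int\ell_D\,dx)^2=v_D$. Their overlap count gives the rescaled neighbors density $k$, whereas it is $k/v_D$. With the missing factor, $\mathcal I^{(p)}=1$.

### 3.2 Local Power Analysis: Detection Threshold

We use the alternatives of GGG. Let $P_r=(1-r)P_0+rP_1$, where $P_0$ is a null law, $P_1$ gives $W$ the same law as $P_0$, and $\mathcal T(P_1)>0$. Then $\mathcal T(P_r)=r^2\mathcal T(P_1)$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 2 (Exact Local Power).** *Let $P_0$ and $k$ be as in Theorem 1(ii), and let $P_1$ satisfy Assumption 2. If $r_n^2\sqrt n/\tau_n\to t\in[0,\infty]$, then*
$$
P_{r_n}\big\{\sqrt n\,\Delta_n^{(p)}>z_\alpha\hat\tau_n\big\}\to\Phi\big(t\,\mathcal T(P_1)-z_\alpha\big).
$$
*The detection threshold is therefore*
$$
r_n^*\asymp n^{-1/4}\big\{k^{-1}+(k/n)^{1/D}\big\}^{1/4}=o(n^{-1/4}).
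$$

The variance $\tau_n^2$ is smallest at $k\sim(D\tau_{\rm int}^2/\tau_{\rm bd}^2)^{D/(D+1)}n^{1/(D+1)}$. This choice is admissible when $p>D/2$, and it gives $r_n^*\asymp n^{-(D+2)/(4D+4)}$. Raising $p$ further does not improve the exponent.

### 3.3 Arbitrary Designs and Many Strata

We now drop Assumptions 1–3. Fix $R,c_0>0$ and $s$ with $D/4<s\le p+1$. Call $\mu$ *regular* if each cell of each level $j$ carries a vector-valued function $\beta$, with $|\beta|\le R$, such that
$$
\big|\langle\mu(w),\mu(w')\rangle-\beta(w)^\top q(u')-q(u)^\top\beta(w')\big|\le R\,2^{-2sj} \tag{2}
$$
for all support points $w,w'$ in the cell. Here $u,u'$ are their continuous parts. Either of the following conditions implies regularity for a suitable $R$ (Appendix D.1):

- $\mu$ is an $\mathcal H$-valued $s$-Hölder function on each stratum, with uniformly bounded norm.
- Assumption 2 holds uniformly over strata, and $s=(p+1)/2$.

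Let $\mathcal P$ consist of all laws with $U\in[0,1]^D$ and at most $L$ strata for which $\mu_F$ and $\mu_C$ are regular and $\|\mathbb E\Sigma(W)\|_{HS}\ge c_0$. The law of $W$ may have atoms, singular parts and arbitrarily rare strata. We allow
$$
L\le n^\gamma\quad\text{for a fixed }\gamma<\min\Big\{\frac D{2s+D},\,1-\frac D{4s}\Big\},
$$
and we set
$$
J=\Big\lceil\frac{\log_2(n^2/L)}{4s+D}\Big\rceil,\qquad \delta_n=\Big(\frac L{n^2}\Big)^{2s/(4s+D)},\qquad k_*=\frac1{n\delta_n^2}.
$$
The condition on $\gamma$ makes $k_*$ at least a positive power of $n$.

**Theorem 3 (Null Distribution and Power: Symmetric Statistic).** *Let $k\ge\log^3n$ and $\Lambda:=k_*/k\ge3$. There are constants $C,n_0$, depending only on $s,p,D,R,c_0,\gamma$, for which the following hold.*

*(i) For $n\ge n_0$, every null law $P\in\mathcal P$ and $0\le x\le\Lambda^{1/6}$,*
$$
\left|\frac{P\{n\tilde\Delta_n>x\hat\omega\}}{1-\Phi(x)}-1\right|\le C\,\frac{(x^2+\log\Lambda)^{3/2}}{\sqrt\Lambda}.
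$$

*(ii) Let $\Lambda\to\infty$ and $P_n\in\mathcal P$. Then $P_n\{n\tilde\Delta_n>z_\alpha\hat\omega\}$ tends to $\alpha$ if $\sqrt{nk}\,\mathcal T(P_n)\to0$, and to $1$ if $\sqrt{nk}\,\mathcal T(P_n)\to\infty$.*

**Theorem 4 (Minimax Separation Rate).** *Consider testing the null laws in $\mathcal P$ against $\{P\in\mathcal P:\mathcal T(P)\ge\varepsilon_n\}$.*

*(i) If $\varepsilon_n/\delta_n\to\infty$, then for suitable $k$ the symmetric test has size tending to $\alpha$ and worst-case power tending to $1$.*

*(ii) Let $L\ge2$, let $K$ be nonconstant, and let $R$ be large enough and $c_0$ small enough. If $\varepsilon_n/\delta_n\to0$, the worst-case power of any test exceeds its size by at most $o(1)$.*

**Remark 2 (Practical implications).** For the mixtures of Theorem 2, the symmetric test with suitable $k$ detects any $r_n\gg n^{-(p+1)/(2p+2+D)}$. This is polynomially better than $n^{-1/4}$ for every order $p\ge\lceil D/2\rceil$ allowed by GGG. It beats the best threshold in Theorem 2 when $p>D/2$, and the exponent tends to $1/2$ as $p$ grows.

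By Theorem 3(i), when $\Lambda\to\infty$, the Bonferroni correction with Gaussian $p$-values is asymptotically valid for $\exp\{o(\Lambda^{1/3})\}$ simultaneous tests whose laws lie in $\mathcal P$.

### 3.4 Summary of Asymptotic Results

| Statistic | Design | Null scaling | Threshold for $r_n$ |
|---|---|---|---|
| $\Delta_n^{(p)}$, as stated by GGG | smooth densities | $\sqrt n$ | $n^{-1/4}$ |
| $\Delta_n^{(p)}$, $k\lesssim n^{1/(D+1)}$ | Lipschitz densities | $\sqrt{nk}$ | $(nk)^{-1/4}$ |
| $\Delta_n^{(p)}$, $k\gtrsim n^{1/(D+1)}$ | Lipschitz densities | $\sqrt n\,(n/k)^{1/(2D)}$ | $n^{-1/4}(k/n)^{1/(4D)}$ |
| $\tilde\Delta_n$, $k=o(k_*)$ | arbitrary, $L\le n^\gamma$ | $\sqrt{nk}$ | $(nk)^{-1/4}$ |

## 4 Implementation and Computational Efficiency

All quantities depend on $Y$ only through its Gram matrix, and neither test uses resampling. The estimator (1) needs two products of that matrix with the coarse weights, at cost at most $O(n^2k)$.

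For the symmetric test, trimming costs $O(n\log^3n)$ by Lemma 6(b). Each $M_G\circ M_G$ is a diagonal matrix plus one of bounded rank, so step 3 takes linear time. The total cost is $O(n^2)$ for fixed $p$ and $D$.

## 5 Discussion

Theorem 1(ii) needs a stronger bias condition than GGG impose, because the standard deviation is smaller than they state. It concerns the statistic of their main text. Their appendix uses a variant for $0<d<D$ that fits polynomials in $Z$ only, and we have not computed its constants.

The symmetric test needs a lower bound on $s$ in order to choose $J$. We do not treat $s\le D/4$ or larger $L$. Its optimality is minimax over $\mathcal P$ and is not claimed for a single fixed direction. We have not optimized constants or run simulations.

## Appendix A: Preliminaries on Quadratic Forms

In this appendix $\xi_1,\dots,\xi_n\in\mathcal H$ are independent and centered, with $\|\xi_i\|\le2$. We write $\|\cdot\|_r$ for the $L^r$ norm.

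**Lemma 1 (Moments).** *Let $r\ge2$, $u\in\mathcal H^n$, and let $A$ be a real matrix. Then $\|\langle u,\xi\rangle\|_r\le C\sqrt r\|u\|$ and $\big\|\|A\xi\|\big\|_r\le C\sqrt r\|A\|_F$. If $A$ is square with zero diagonal, then $\|\langle\xi,A\xi\rangle\|_r\le Cr\|A\|_F$.*

*Proof.* Consider a sum of independent centered Hilbert-space vectors with norms at most $c_i$. Its norm has mean at most $(\sum c_i^2)^{1/2}$, and is sub-Gaussian on that scale by the bounded differences inequality. This gives the first two bounds.

Decoupling (Vershynin, 2018, Section 6.1) gives $\|\langle\xi,A\xi\rangle\|_r\le4\|\langle\xi,A\xi'\rangle\|_r$ for an independent copy $\xi'$. Apply the first bound conditionally on $\xi'$, and then the second. ∎

**Lemma 2 (Central limit theorem).** *Let $S$ be symmetric with zero diagonal, and suppose $\max_j(\|u_j\|+\sum_i|S_{ij}|)\le C$. Let $\Omega$ be the variance of*
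$$
F=\langle u,\xi\rangle+\sum_{i<j}S_{ij}\langle\xi_i,\xi_j\rangle .
$$
*If $\Omega\to\infty$ and $\|u\|^2+\|S\|_F^2=o(\Omega^2)$, then $F/\sqrt\Omega\Rightarrow N(0,1)$.*

*Proof.* Put $\eta_j=u_j+\sum_{i<j}S_{ij}\xi_i$. Then $F=\sum_j\langle\eta_j,\xi_j\rangle$ is a martingale with bounded increments. Its predictable variation $\Xi=\sum_j\langle\eta_j,\operatorname{Cov}(\xi_j)\eta_j\rangle$ has mean $\Omega$.

Resampling $\xi_i$ changes $\Xi$ by at most $C\sum_j|S_{ij}|(\|\eta_j\|+|S_{ij}|)$. The Efron–Stein and Cauchy–Schwarz inequalities give
$$
\operatorname{Var}\Xi\le C\sum_j\mathbb E\|\eta_j\|^2+C\|S\|_F^2\le C(\|u\|^2+\|S\|_F^2).
$$
So $\Xi/\Omega\to1$ in probability, and the martingale central limit theorem applies. ∎

## Appendix B: Geometry of the Nearest-Neighbor Weights

In Appendices B and C, $\rho=(k/n)^{1/D}$.

### B.1 Local Empirical Measures

Consider either neighbor search, and let $e\ge1$ be its dimension. In B.1 and B.2, the symbols $U,f,\mathcal S,w_{ij}$ refer to this search, and $c_j=\sum_iw_{ij}$. If $d=0$, the coarse weights need no analysis: they are $O_p(1/n)$ and their column sums equal one.

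Put $\rho_j=\{k/(nv_ef(U_j))\}^{1/e}=O(\rho)$. Let $\hat\nu_j$ put mass $1/k$ at $(U_l-U_j)/\rho_j$ for each $l\ne j$ in the stratum of $j$. Let $\nu_j$ be the restriction of $\nu$ to $(\mathcal S-U_j)/\rho_j$.

Lipschitz domains satisfy a uniform cone condition. Hence there is a constant $\kappa\ge2$ such that, for large $n$, $\nu_j(\kappa\mathbb B)\ge2$ and $\int_{\mathbb B/2}qq^\top d\nu_j\succeq cI$.

Let $\mathcal G$ consist of the monomials of degree at most $2p$, each multiplied by the indicator of an intersection of a ball, an axis-parallel cube and $5\kappa\mathbb B$. Put $\zeta_j=\sup_{g\in\mathcal G}|\hat\nu_jg-\nu_jg|$.

The class $\mathcal G$ is bounded and of VC type. Given $W_j$, each other observation falls in the support of its envelope with probability $O(k/n)$. Since $f$ is Lipschitz, $\mathbb E[\hat\nu_jg\mid W_j]=\nu_jg+O(\rho)$. Three standard facts follow.

- **(E1)** $\mathbb E[\zeta_j^r\mid W_j]\le C_r(k^{-1/2}+\rho)^r$ for every $r\ge1$. This is the maximal inequality in van der Vaart and Wellner (1996, Theorem 2.14.1), with the empirical norm of the envelope.
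- **(E2)** For fixed $\eta>0$ and large $n$, $P(\zeta_j>\eta)\le C\exp(-c_\eta k)$. This follows from (E1) and Talagrand's (1996) inequality.
- **(E3)** If $k\rho^2\to0$, then, given $W_j$ off the boundary, $\sqrt k(\hat\nu_j-\nu)$ is asymptotically uniformly equicontinuous on $\mathcal G$ for the $L^2(\nu)$ metric (van der Vaart and Wellner, 1996, Theorem 2.11.22).

Let $\mathcal E$ be the event that $\max_j\zeta_j\le\eta_n$ for both searches and that every stratum has at least $cn$ points. By (E2) and $k/\log n\to\infty$, we may choose $\eta_n\to0$ with $P(\mathcal E)\to1$.

On $\mathcal E$, the neighbor radius of $j$ lies in $[\rho_j/2,\kappa\rho_j]$, and its rescaled design matrix has eigenvalues bounded below. If $j$ is a neighbor of $i$, the whole neighborhood of $i$ lies within $5\kappa\rho_j$ of $U_j$. Consequently,
$$
|w_{ij}|\le C/k,\quad\text{and each row and column has at most }Ck\text{ nonzero entries.} \tag{3}
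$$
Call $j$ *interior* for the search if $B(U_j,5\kappa\rho_j)\subset\mathcal S$.

### B.2 Column Sums in the Interior

**Lemma 3 (Linearization).** *On $\mathcal E$, every interior $j$ satisfies $|c_j-1|\le C(\zeta_j+1/k)$. If $k\rho^2\to0$, then, given $W_j$ off the boundary,*
$$
c_j-1=(\hat\nu_j-\nu)\Psi_e+o_p(k^{-1/2}).
$$

*Proof.* Work in the rescaled coordinates and write $\mathbb W=\hat\nu_j-\nu$. A sample point $x$ with $|x|\le2\kappa$ has neighbor radius $r_x$ and design matrix $\mathsf M_x$ satisfying
$$
\hat\nu_j(B(x,r_x))=1+O(1/k),\qquad \mathsf M_x=\int_{B(x,r_x)}(qq^\top)(y-x)\,\hat\nu_j(dy)+O(1/k). \tag{4}
$$
The errors account for the point itself and for the origin. Hence $|r_x-1|+\|\mathsf M_x-\mathsf M\|\le C(\zeta_j+1/k)$. Since $\int\ell_e\,d\nu=1$,
$$
\begin{aligned}
c_j-1=\mathbb W\ell_e&+\int_{\mathbb B}q(0)^\top(\mathsf M_x^{-1}-\mathsf M^{-1})q(-x)\,\hat\nu_j(dx)\\
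&+\int q(0)^\top\mathsf M_x^{-1}q(-x)\big(\mathbf 1\{|x|\le r_x\}-\mathbf 1_{\mathbb B}(x)\big)\,\hat\nu_j(dx).
\end{aligned} \tag{5}
$$
The last integrand is supported on a shell whose width and $\hat\nu_j$-mass are $O(\zeta_j+1/k)$. This proves the first claim.

Now let $k\rho^2\to0$. By (4) and (E3), uniformly in $x$,
$$
r_x^e-1=-\mathbb W(B(x,1))+o_p(k^{-1/2}),
$$
$$
\mathsf M_x-\mathsf M=\int_{B(x,1)}\{(qq^\top)(y-x)-\bar{\mathsf M}\}\,\mathbb W(dy)+o_p(k^{-1/2}).
$$
Cover $2\mathbb B$ by a grid of cubes $\mathcal Q$ of side $\eta$, with $\varsigma(\partial\mathcal Q)=0$. By (E3), the largest oscillation of $\sqrt k\,r_x$ or $\sqrt k\,\mathsf M_x$ on a cube tends to zero in probability as $n\to\infty$ and then $\eta\to0$.

Since $\hat\nu_j(\mathcal Q\cap\mathbb B)\to\nu(\mathcal Q\cap\mathbb B)$, we may linearize the inverse in the first integral of (5) and replace $\hat\nu_j$ by $\nu$. The error is $o_p(k^{-1/2})$.

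In the second integral, the polynomial factor equals $\ell^*+o_p(1)$ on the shell. On each cube, bound $r_x$ between its smallest and largest values. For either such value $r$, (E3) gives
$$
\hat\nu_j(\mathcal Q\cap r\mathbb B)-\hat\nu_j(\mathcal Q\cap\mathbb B)=\varsigma(\mathcal Q)(r^e-1)+o_p(k^{-1/2}).
$$
Sum over cubes and let $\eta\to0$. The second integral is then $-\ell^*\int\mathbb W(B(x,1))\,\varsigma(dx)+o_p(k^{-1/2})$. By Fubini's theorem, the three leading terms add up to $\mathbb W\Psi_e$. ∎

### B.3 The Boundary Profile

**Lemma 4 (Non-cancellation).** *The function $\chi$ is bounded, is continuous except possibly at 2, vanishes on $(2,\infty)$, and satisfies $\int_0^\infty\chi^2>0$.*

*Proof.* The weights $w(x,y)$ are bounded and have bounded range. The set $\{x\in\mathbb H:|y-x|=r(x)\}$ is null unless $D=1$ and $y=2$. This gives boundedness and continuity.

If $x_1\ge1$, then $w(x,y)=\ell_D(y-x)$. If $x_1<1$, the ball $B(x,2-x_1)$ contains a unit ball inside $\mathbb H$. So $x_1+r(x)\le2$, with strict inequality when $D\ge2$. Hence $\chi=0$ on $(2,\infty)$.

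*Case $D=1$.* Every $x\in[0,1]$ has the window $[0,2]$. On it, $w(x,y)=\sum_{i\le p}(2i+1)P_i(x-1)P_i(y-1)$, where the $P_i$ are the Legendre polynomials. The identity $(2i+1)P_i=P_{i+1}'-P_{i-1}'$ gives
$$
\chi(2-)=\tfrac12\int_0^1w(x,2)\,dx=\tfrac12\{P_p(0)+P_{p+1}(0)\}\ne0 .
$$

*Case $D\ge2$.* We first show that $\ell^*\neq0$. On $\mathbb B$, write $\ell_D(x)=g(|x|^2)$, where $g\ne0$ has degree at most $\lfloor p/2\rfloor$. By polynomial reproduction, $g$ is orthogonal to all polynomials of degree less than $\lfloor p/2\rfloor$ for the weight $v^{D/2}$ on $[0,1]$. Its zeros therefore lie in $(0,1)$, and $\ell^*=g(1)\ne0$.

Let $E=\{y:y_1\ge2-\varepsilon\}$ and $x^t=(t,0,\dots,0)$. Tangential translation invariance and Fubini's theorem give
$$
\int_{2-\varepsilon}^2\chi=\int_0^1\int_E\{w(x^t,y)-\ell_D(y-x^t)\}\,\nu(dy)\,dt. \tag{6}
$$
Only $t$ with $t+r(x^t)\ge2-\varepsilon$ contribute, and these tend to 1 uniformly as $\varepsilon\to0$.

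For $t<1$, let $O_t=B(x^t,r(x^t))\setminus B(x^t,1)$ and $m_t=\nu(O_t)>0$. The part of $B(x^t,r(x^t))$ outside $\mathbb H$ also has mass $m_t$, so $\|\mathsf M(x^t)-\mathsf M\|\le Cm_t$. The inner integral in (6) thus equals
$$
\{\ell^*+o(1)\}\,\nu(E\cap O_t)+O(m_t)\,\nu(E\cap B(x^t,1)).
$$
Let $\vartheta_t$ be the fraction of the unit sphere about $x^t$ that lies in $E$. Polar coordinates give $\nu(E\cap O_t)\ge m_t\vartheta_t$ and $\nu(E\cap B(x^t,1))\le D\varepsilon\vartheta_t$.

The inner integral is therefore $\{\ell^*+o(1)\}\nu(E\cap O_t)$, uniformly in $t$. Since $\vartheta_t>0$ for $1-\varepsilon<t<1$, the integral (6) is nonzero for small $\varepsilon$. ∎

### B.4 The Variance Sums

**Lemma 5 (Variance).** *Under the standing conditions of Theorem 1, $\sum_jb_j^2+\|S\|_F^2=O_p(n/k+n\rho)$, and*
$$
\frac1n\sum_jb_j^2\sigma^2(Z_j)+\frac1n\sum_{i<j}S_{ij}^2\operatorname{tr}\{\Sigma(Z_i)\Sigma(Z_j)\}=\tau_n^2+o_p(1/k+\rho).
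$$

*Proof.* We work on $\mathcal E$, where $b_j=c_j^F-c_j^C$ is bounded by (3). An index fails to be interior for both searches with probability $O(\rho)$. The first claim follows from Lemma 3, (E1) and (3).

*Step 1: Interior indices.* By passing to subsequences, assume that $k\rho^2$ either is bounded below or tends to zero. In the first case the interior contribution is $O_p(\rho^2)$, and $1/k=O(\rho^2)$ as well. Both are negligible.

In the second case, condition on $W_j=w$ off the boundaries. By Lemma 3, $\sqrt k\,b_j$ is, up to $o_p(1)$, a centered sum of independent terms of size $O(k^{-1/2})$. The fine and coarse parts have limiting variances $\int\Psi_D^2d\nu$ and $\int\Psi_d^2d\nu$. Their covariance depends on the regime.

- If $1\le d<D$, a point lies in both windows with probability $O(\rho^{D-d}k/n)$, so the covariance tends to zero.
- If $d=D$, the fine stratum has intensity $\pi k\nu$ to leading order in the coarse coordinate $x$, and the fine coordinate is $\pi^{1/D}x$. The covariance tends to $\pi\int\Psi_D(\pi^{1/D}x)\Psi_D(x)\,\nu(dx)$.

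Hence $\sqrt k\,b_j\Rightarrow N(0,\Gamma_\Psi(w))$. For almost every pair $(W_1,W_2)$, the windows of the two indices are eventually disjoint, so the two limits are independent.

The variables $T_j=kb_j^2\sigma^2(Z_j)\mathbf 1\{j\text{ interior for both}\}\mathbf 1_{\mathcal E}$ are exchangeable, and have bounded fourth moments by (E1). Thus $\mathbb ET_1\to\mathbb E[\sigma^2\Gamma_\Psi]$ and $\operatorname{Cov}(T_1,T_2)\to0$. It follows that $n^{-1}\sum_jT_j\to\mathbb E[\sigma^2\Gamma_\Psi]$ in probability.

*Step 2: Boundary indices.* If $1\le d<D$, the coarse boundary layer has probability $O((k/n)^{1/d})=o(\rho)$, and $c_j^C=1+o(1)$ outside it. If $d=D$, it lies inside the fine layer. So it suffices to study the fine layer.

Use a partition of unity and charts in which $\mathcal S$ lies above the graph of a Lipschitz function $\varphi$. Write $U_j=(u',\varphi(u')+\rho t)$, with $t$ bounded. Almost every $u'$ is a point of differentiability of $\varphi$. At such a point the rescaled support converges to a half-space, and
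$$
t_j:=\operatorname{dist}(U_j,\partial\mathcal S)/\rho_j\to t\,(v_Df)^{1/D}(1+|\nabla\varphi|^2)^{-1/2}.
$$
On $\mathcal E$, the measure $\hat\nu_j$ converges, uniformly on $\mathcal G$, to the restriction of $\nu$ to that half-space. By (4), $r_x$ and $\mathsf M_x$ converge uniformly to their half-space versions. The limiting weight is almost everywhere continuous in $x$, except at one height, as noted in the proof of Lemma 4.

Hence $c_j^F-1-\chi(t_j)\to0$ for almost every $(u',t)$. If $d=D$, the same argument gives $c_j^C-1-\chi(t_j\pi^{-1/D})\to0$.

By dominated convergence, we may replace $b_j$ on the layer by $\chi(t_j)-\chi(t_j\pi^{-1/D})$, at an expected cost of $o(\rho)$. The resulting average has independent terms and variance $O(\rho/n)=o(\rho^2)$. Change variables from $t$ to the limit of $t_j$, and use $dS=(1+|\nabla\varphi|^2)^{1/2}du'$. This shows that its mean is $\rho\tau_{\rm bd}^2+o(\rho)$.

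*Step 3: The quadratic sum.* Let $j$ be interior. By (4), for each search both $kw_{ij}$ and $kw_{ji}$ equal $\ell_e((U_i-U_j)/\rho_j)+o(1)$ for all but $o(k)$ indices $i$. The law of large numbers and the intensity calculation of Step 1 give $k\sum_iS_{ij}^2\to4\Gamma_\ell(W_j)$ in probability.

This quantity is bounded on $\mathcal E$ for all $j$, and $\Sigma$ is uniformly continuous. Hence the second average in the statement is $2k^{-1}\mathbb E[\|\Sigma\|_{HS}^2\Gamma_\ell]+o_p(1/k)$. ∎

## Appendix C: Proofs of Theorems 1 and 2

We work under $P_r$ and on $\mathcal E$. The case $r=0$ gives Theorem 1.

*Step 1: Consequences of smoothness.* The functions obeying the bounds of Assumption 2 form a convex class. By the Arzelà–Ascoli theorem, it is closed under pointwise limits on the support. Every conditional mean $\bar\mu$ of $\phi_1$ lies in the closed convex hull of the features $K(y,\cdot)$. Therefore
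$$
\langle\bar\mu,\mu_F(\cdot)\rangle\ \text{ and }\ \langle\bar\mu,\mu_C(\cdot)\rangle\ \text{ obey the bounds of Assumption 2.} \tag{7}
$$
Take $z,z'$ in one stratum at a small distance $\eta$, and put $g=\langle\mu_C(z)-\mu_C(z'),\mu_C(\cdot)\rangle$. By (7) and the symmetry of the inner product, $|g|\le C\eta$ on the support, and $\nabla g$ is Lipschitz. Taylor expansion with steps of length $\sqrt\eta$ inside a cone gives $|\nabla g|\le C\sqrt\eta$ on the support. Hence
$$
\|\mu_C(z)-\mu_C(z')\|^2=g(z)-g(z')\le C\eta^{3/2}. \tag{8}
$$

*Step 2: Positivity.* By (8) and Assumption 3, $\sigma^2$ is continuous and is positive near a boundary point. If $d<D$, then $\Gamma_\ell\ge\int\ell_D^2d\nu$. If $d=D$, the Cauchy–Schwarz inequality gives $\Gamma_\ell\ge2(1-\sqrt\pi)\int\ell_D^2d\nu$. Since $\Gamma_\Psi\ge0$, we get $\tau_{\rm int}^2>0$.

The $L^2$ norm of $\chi(\cdot\,\pi^{-1/D})$ is $\pi^{1/(2D)}<1$ times that of $\chi$. So Lemma 4 gives $\tau_{\rm bd}^2>0$. Both constants are finite, because $\ell,\Psi,\chi$ are bounded with compact support. In particular, $n\tau_n^2\asymp n/k+n\rho\to\infty$.

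*Step 3: Decomposition.* Let $\xi_i=\phi_i-\mu_F(W_i)$, and view $\mu_F,\mu_C$ as elements of $\mathcal H^n$. Write $\mu_F=\mu_C+rh$, where $h$ is the difference of the two conditional means under $P_1$. Then
$$
n\Delta_n^{(p)}=\langle\mu_F,a\mu_F\rangle+F,
$$
with $F$ as in Lemma 2 and $u=S\mu_F$. Polynomial reproduction, (3) and (7) give
$$
\langle\mu_F,a\mu_F\rangle=r^2\|h\|^2+r\langle\mu_C,(I-w^C)h\rangle-r^2\langle h,w^Ch\rangle+O(n\rho^{p+1}).
$$
Given $Z_1,\dots,Z_n$, the $h_i$ are independent and centered, and $w^C$ is fixed with zero diagonal. By Lemma 1, the two middle terms are $O_p(r\sqrt n)$. Also $\|h\|^2=n\mathcal T(P_1)+O_p(\sqrt n)$. Thus
$$
n\Delta_n^{(p)}=nr^2\mathcal T(P_1)+F+O_p(r\sqrt n+n\rho^{p+1}). \tag{9}
$$
The rows of $a$ sum to zero, so (8) yields
$$
u_j=b_j\mu_C(Z_j)+O(\rho^{3/4}+r). \tag{10}
$$
By Lemmas 1 and 5, $F=O_p(\sqrt n\,\tau_n+r\sqrt n)$. With $r=0$, this proves Theorem 1(i).

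*Step 4: The case $t<\infty$.* Here $r^2=O(\tau_n/\sqrt n)=o(\tau_n^2)$, so the error in (9) is $o_p(\sqrt n\,\tau_n)$. The conditional means and covariances under $P_r$ differ from those under $P_0$ by $O(r)$. Given the covariates, $F$ has variance
$$
\sum_j\langle u_j,\Sigma(W_j)u_j\rangle+\sum_{i<j}S_{ij}^2\operatorname{tr}\{\Sigma(W_i)\Sigma(W_j)\}=n\tau_n^2\{1+o_p(1)\},
$$
by (10) and Lemma 5. Also $\|u\|^2+\|S\|_F^2=O_p(n\tau_n^2)$. Apply Lemma 2 conditionally on the covariates. This gives $\sqrt n\Delta_n^{(p)}/\tau_n\Rightarrow N(t\mathcal T(P_1),1)$.

Next consider the studentization. Lemma 1 with exponent $\log n$ gives $\max_j\|(w^C\xi)_j\|=O_p(\sqrt{\log n/k})$. With (8), it follows that $\max_j\|\hat\mu_j-\mu_F(W_j)\|=o_p(1)$. Replacing $\hat\mu$ by $\mu_F$ in (1) therefore costs $o_p(n\tau_n^2)$.

After this replacement, (1) has conditional mean $n\tau_n^2\{1+o_p(1)\}$. Resampling $\xi_i$ changes it by at most $C(b_i^2+\sum_jS_{ij}^2)\le C'$. By the Efron–Stein inequality, its conditional variance is $O_p(n\tau_n^2)$. Hence $\hat\tau_n/\tau_n\to1$. This proves Theorem 1(ii), and Theorem 2 for finite $t$.

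*Step 5: The case $t=\infty$.* Now $nr^2\gg\sqrt n\,\tau_n\to\infty$, so the first term of (9) dominates all the others. Lemma 5 gives $\hat\tau_n=O_p(\tau_n)$ for every $r$. The power therefore tends to one. ∎

## Appendix D: Proofs of Theorems 3 and 4

Put $m=n/k$ and $m_*=n/k_*=n^2\delta_n^2$, so that $\Lambda=m/m_*$. The definition of $J$ and the bound on $\gamma$ give, for large $n$,
$$
L2^{JD}\le2^Dm_*,\qquad n2^{-2sJ}\le\sqrt{m_*},\qquad L\log^3n\le\sqrt{m_*},\qquad m_*\log^3n\le n. \tag{11}
$$
Let $N$ be the length of $q$ and write $\Sigma_i=\Sigma(W_i)$.

### D.1 Sufficient Conditions for Regularity

In the Hölder case, let $g$ be the Taylor polynomial of $\mu$ at a point of the cell. Its coefficients are bounded, and $\|\mu-g\|\le C2^{-sj}$ on the cell. With primes denoting values at $w'$,
$$
\langle\mu,\mu'\rangle-\langle\mu-g/2,g'\rangle-\langle g,\mu'-g'/2\rangle=\langle\mu-g,\mu'-g'\rangle .
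$$
This gives (2). Under Assumption 2, use (7) to expand $\langle\mu(w),\mu(\cdot)\rangle$ to order $p$ on the cell. Averaging the expansion with its transpose gives (2) with $2s=p+1$.

### D.2 The Symmetric Weights

**Lemma 6 (One group).** *Let $G$ lie in a cell of level $j$, and let $\mu$ be regular.*

*(a) $\|M_G\mu\|^2\le C|G|(2^{-2sj}+1/n)$.*

*(b) Trimming $G$ deletes at most $t_n=4N\log^2n$ indices.*

*(c) If $G$ is trimmed and $\log n\ge4$, then $\lambda$ exists and $|\lambda-\mathbf 1|\le C/\sqrt{\log n}$. The matrix $A_G$ has zero diagonal, $\|A_G\|_F\le C$, and*
$$
\|A_G\|_\Sigma:=\Big\{\sum_{i,l\in G}(A_G)_{il}^2\operatorname{tr}(\Sigma_i\Sigma_l)\Big\}^{1/2}\ge\frac{\|\sum_{i\in G}\Sigma_i\|_{HS}}{|G|+1}-\frac C{\sqrt{\log n}} .
$$

*Proof.* Drop the subscript $G$. Both $H$ and $I-M^2$ have rank at most $N$ and eigenvalues in $[0,1]$.

(a) By (2), the Gram matrix of the $\mu_i$ is $\Theta V^\top+V\Theta^\top+E$, where $\|\Theta\|_F\le R\sqrt{|G|}$ and $|E_{il}|\le R2^{-2sj}$. The singular value decomposition of $V$ gives $\|M^2V\|_F\le\sqrt N/n$. Hence
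$$
\|M\mu\|^2\le2\|M^2V\|_F\|\Theta\|_F+|\operatorname{tr}E|+\|I-M^2\|_F\|E\|_F\le C|G|(1/n+2^{-2sj}).
$$

(b) Deleting $i$ multiplies $\det(V^\top V+n^{-2}I)$ by $1-H_{ii}\le\exp(-1/\log n)$. This determinant always lies between $n^{-2N}$ and $(n+n^{-2})^N$.

(c) Since $H^2\preceq H$, row $i$ of $M\circ M$ is diagonally dominant with margin at least $(1-H_{ii})(1-2H_{ii})\ge3/8$. So $M\circ M\succeq\frac38I$. The $i$th entry of $\mathbf 1-(M\circ M)\mathbf 1$ lies in $[0,2H_{ii}]$, and $\sum_iH_{ii}^2\le N/\log n$. This bounds $|\lambda-\mathbf 1|$.

The diagonal of $M\operatorname{diag}(\lambda)M$ is $(M\circ M)\lambda=\mathbf 1$, so $A$ has zero diagonal. Also $\|A-(I-M^2)\|_F\le|\lambda-\mathbf 1|$, which bounds $\|A\|_F$.

The seminorm $\|\cdot\|_\Sigma$ is at most $\|\cdot\|_F$. It is monotone on positive semidefinite matrices. Indeed, $T\succeq T'\succeq0$ implies $T\circ T-T'\circ T'=(T-T')\circ(T+T')\succeq0$, and the matrix $(\operatorname{tr}\Sigma_i\Sigma_l)$ is positive semidefinite.

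Since $VV^\top\succeq\mathbf 1\mathbf 1^\top$,
$$
I-M^2\succeq H=I-(I+n^2VV^\top)^{-1}\succeq\mathbf 1\mathbf 1^\top/(|G|+1).
$$
The last claim follows because $\|\mathbf 1\mathbf 1^\top\|_\Sigma=\|\sum_{i\in G}\Sigma_i\|_{HS}$. ∎

**Lemma 7 (Bias for every configuration).** *For large $n$, there are at most $Cm$ fine groups and $Cm_*$ coarse groups. For $(A,\mu)=(A^F,\mu_F)$ or $(A^C,\mu_C)$,*
$$
|\langle\mu,(I-A)\mu\rangle|+\|(I-A)\mu\|^2\le C\sqrt{m_*}.
$$

*Proof.* There are at most $m$ full batches in the fine construction. Apart from these, each cell contributes at most one group, and $\sum_{j\le J}L2^{jD}\le Cm_*$.

By Lemma 6(c), the left side is at most $C\sum_G\|M_G\mu\|^2$ plus twice the number of ungrouped indices. Levels $J$ and $J-1$ together group at most $n$ indices. By Lemma 6(b), at most $t_nL2^{(j+1)D}$ indices reach a level $j\le J-2$, and at most $t_nL$ remain ungrouped. Lemma 6(a) then gives the bound
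$$
C\Big\{n2^{-2sJ}+t_nL\sum_{j=0}^J2^{j(D-2s)}\Big\}\le C\big\{n2^{-2sJ}+(L+m_*2^{-2sJ})\log^3n\big\}.
$$
By (11), this is at most $C\sqrt{m_*}$. ∎

### D.3 Proof of Theorem 3

Steps 1–3 hold for every $P\in\mathcal P$ and every $y\ge1$.

*Step 1: Expansion.* Let $\xi=\phi-\mu_F$, $\xi^C=\phi-\mu_C$ and $\psi_i=\|\xi_i^C\|^2-\|\xi_i\|^2$. For each fine group, put $Q_G=\sum_{i,l\in G}(A_G)_{il}\langle\xi_i,\xi_l\rangle$. Expanding both forms in $n\tilde\Delta_n=\langle\phi,(I-A^C)\phi\rangle-\langle\phi,(I-A^F)\phi\rangle$ gives
$$
n\tilde\Delta_n=\sum_i\psi_i+\sum_GQ_G+{\rm Rem}. \tag{12}
$$
The remainder consists of $-\langle\xi^C,A^C\xi^C\rangle$, the two bias terms of Lemma 7, and the linear terms $2\langle(I-A^C)\mu_C,\xi^C\rangle$ and $-2\langle(I-A^F)\mu_F,\xi\rangle$.

Apply Lemmas 1 and 7, conditioning on the $Z_i$ for the coarse terms and on the $W_i$ for the fine terms. Since $\|A^C\|_F^2\le Cm_*$, we obtain $\|{\rm Rem}\|_r\le Cr\sqrt{m_*}$. Thus
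$$
P\{|{\rm Rem}|>Cy^2\sqrt{m_*}\}\le C\exp(-y^2). \tag{13}
$$

*Step 2: The leading term.* Given the covariates, the $Q_G$ are independent and centered, with total variance $\omega^2=2\sum_G\|A_G\|_\Sigma^2\le Cm$.

By Jensen's inequality and bounded differences, $\|\sum_i\Sigma_i\|_{HS}\ge c_0n/2$ with probability at least $1-\exp(-cn)$. On this event, sum Lemma 6(c) over the groups of level $J$:
$$
\sum_G\|A_G\|_\Sigma\ge\frac{c_0n/2-Cmt_n}{k+1}-\frac{Cm}{\sqrt{\log n}}\ge cm .
$$
Here we used $k\ge\log^3n$. The Cauchy–Schwarz inequality now gives $\omega^2\ge cm$.

By Lemma 1, the conditional moment generating function of each $Q_G$ is analytic and within $1/2$ of one on a fixed complex disc. Its $r$th cumulant is therefore at most $r!C^r$ in absolute value. For $r\ge3$, the $r$th cumulant of $\sum_GQ_G/\omega$ is then at most $r!/(c\sqrt m)^{r-2}$.

We use the following result (Saulis and Statulevičius, 1991, Lemma 2.3). If a standardized variable has cumulants bounded by $r!/\Delta^{r-2}$ for $r\ge3$, with $\Delta$ large, then its upper tail at $x$ is $\{1-\Phi(x)\}\{1+O((1+x^3)/\Delta)\}$ for $0\le x=O(\Delta^{1/3})$. Applying this to both signs gives, on the event above,
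$$
P\Big\{\sum_GQ_G>x\omega\,\Big|\,W_1,\dots,W_n\Big\}=\{1-\Phi(x)\}\Big\{1+O\Big(\frac{1+|x|^3}{\sqrt m}\Big)\Big\},\qquad|x|\le Cm^{1/6}. \tag{14}
$$

*Step 3: Studentization.* Define $\tilde\omega$ as $\hat\omega$ with $\xi$ in place of $\hat\xi$. The rows of $A^F$ have bounded Euclidean norm, and $\|\hat\xi_i\|,\|\xi_i\|\le2$. The triangle inequality therefore gives
$$
|\hat\omega-\tilde\omega|\le C\|\hat\xi-\xi\|\le C(\|M\mu_F\|+\|H\xi\|),
$$
where $M$ and $H$ are block diagonal over whole level-$J$ cells. By Lemma 6(a) and (11), $\|M\mu_F\|^2+\|H\|_F^2\le Cm_*$. Lemma 1 then controls $\|H\xi\|$.

Given the covariates, $\tilde\omega^2$ is a sum of at most $Cm$ bounded independent terms and has mean $\omega^2$. Hoeffding's inequality and $\omega^2\ge cm$ now yield
$$
P\{|\hat\omega-\omega|>Cy\sqrt{m_*}\}\le C\exp(-y^2)+\exp(-cn). \tag{15}
$$

*Step 4: Part (i).* Under $H_0$, every $\psi_i$ is zero. Take $y^2=x^2+\log\Lambda$ and $\eta=Cy^2/\sqrt\Lambda$. By (12), (13) and (15), outside an event of probability $C\exp(-y^2)$,
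$$
\Big\{\sum_GQ_G>(x+\eta)\omega\Big\}\subset\{n\tilde\Delta_n>x\hat\omega\}\subset\Big\{\sum_GQ_G>(x-\eta)\omega\Big\}.
$$
In the stated range $y^3/\sqrt\Lambda$ is bounded, so $1-\Phi(x\pm\eta)=\{1-\Phi(x)\}\{1+O(y^3/\sqrt\Lambda)\}$. Also $\exp(-y^2)\le C\{1-\Phi(x)\}/\Lambda$ and $m\ge\Lambda$. Part (i) follows from (14).

*Step 5: Part (ii).* We have $\mathbb E\psi_i=\mathcal T$ and $|\psi_i|\le4\|\mu_F(W_i)-\mu_C(Z_i)\|$. Hence $\sum_i\psi_i=n\mathcal T+O_p(\sqrt{n\mathcal T})$.

When $\Lambda\to\infty$, Steps 1–3 give ${\rm Rem}=o_p(\omega)$, $\hat\omega/\omega\to1$ and $\sum_GQ_G/\omega\Rightarrow N(0,1)$. With probability tending to one, $n\mathcal T/\omega\asymp\sqrt{nk}\,\mathcal T$. Both claims follow from (12). ∎

### D.4 Proof of Theorem 4

For (i), apply Theorem 3 with $\Lambda\sim\min(\varepsilon_n/\delta_n,\log n)$. Then $\sqrt{nk}\,\varepsilon_n=\varepsilon_n/(\delta_n\sqrt\Lambda)\to\infty$.

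For (ii), we use the random-sign construction of Ingster (1987). Let $U$ be uniform on $[0,1]^D$, and give $Z$ an independent label, uniform on $L'=\lfloor L/2\rfloor$ values. If $d=D$, let $X$ be an independent fair sign.

Fix a nonzero smooth bump, compactly supported in the open unit cube. If $d<D$, choose it to integrate to zero in a coordinate of $X$. If $d=D$, multiply it by $X$. Put a rescaled copy $g_l$ in each of the $n'=L'2^{JD}$ pairs of a label and a level-$J$ cube. For a sign vector $\iota$, set
$$
g_\iota=\theta2^{-sJ}\sum_{l=1}^{n'}\iota_lg_l .
$$
Then $\mathbb E[g_\iota\mid Z]=0$, the $s$-Hölder norm of $g_\iota$ is $O(\theta)$, and $\upsilon:=\mathbb Eg_\iota^2\asymp\theta^2\delta_n$.

Choose $y_+,y_-$ with $K(y_+,\cdot)\ne K(y_-,\cdot)$. Define $P_\iota$ by $P_\iota(Y=y_\pm\mid W)=(1\pm g_\iota)/2$, and let $P_0$ be the null law with $\theta=0$. For small $\theta$, all these laws lie in $\mathcal P$, and $\mathcal T(P_\iota)\asymp\upsilon$. Since $\varepsilon_n=o(\delta_n)$, we can let $\theta\to0$ while keeping $\mathcal T(P_\iota)\ge\varepsilon_n$.

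For independent uniform $\iota,\iota'$, the likelihood ratio of the mixture $\mathbb E_\iota P_\iota^n$ to $P_0^n$ has second moment
$$
\mathbb E\Big(1+\frac\upsilon{n'}\sum_l\iota_l\iota_l'\Big)^n\le\exp\Big(\frac{n^2\upsilon^2}{2n'}\Big)\le\exp(C\theta^4)\to1,
$$
because $n'\asymp m_*=n^2\delta_n^2$. The total variation distance between the mixture and $P_0^n$ therefore tends to zero, which proves (ii). ∎

## References

- Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. *Ann. Statist.* 49.
- Azadkia, M. and Dette, H. (2026). Kernel estimation of Chatterjee's dependence coefficient. arXiv:2602.14206.
- Cai, Z., Li, R. and Zhang, Y. (2022). A distribution free conditional independence test with applications to causal discovery. *JMLR* 23.
- Canonne, C., Diakonikolas, I., Kane, D. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*.
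- Cattaneo, M., Jansson, M. and Newey, W. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *JASA* 113.
- Chao, J., Swanson, N. and Woutersen, T. (2023). Jackknife estimation of a cluster-sample IV regression model with many weak instruments. *J. Econometrics* 235.
- Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.* 68.
- Gao, Mengxiao, Gan, K. and Ghosal, P. (2026). MixCIT: A kernel based local-polynomial debiased test for conditional independence on mixed-type data. arXiv:2607.12830.
- Gao, Muhong, Han, F. and Li, Q. (2026). Limit theorems of Azadkia–Chatterjee's conditional graph correlation. arXiv:2606.15433.
- Hartley, H., Rao, J. and Kiefer, G. (1969). Variance estimation with one unit per stratum. *JASA* 64.
- Huang, Z., Deb, N. and Sen, B. (2022). Kernel partial correlation coefficient: a measure of conditional dependence. *JMLR* 23.
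- Ingster, Yu. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* 31.
- Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence. *Ann. Statist.* 50.
- Lin, Z. and Han, F. (2023). On boosting the power of Chatterjee's rank correlation. *Biometrika* 110.
- Lundborg, A., Kim, I., Shah, R. and Samworth, R. (2024). The projected covariance measure for assumption-lean variable significance testing. *Ann. Statist.* 52.
- McClean, A., Balakrishnan, S., Kennedy, E. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.
- Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Ann. Statist.* 49.
- Saulis, L. and Statulevičius, V. (1991). *Limit Theorems for Large Deviations*. Kluwer.
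- Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.
- Shi, H., Drton, M. and Han, F. (2024). On Azadkia–Chatterjee's conditional dependence coefficient. *Bernoulli* 30.
- Song, X. and Yuan, J. (2026). A projection approach to nonparametric significance and conditional independence testing. arXiv:2602.15289.
- Talagrand, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* 126.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
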